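# Optimal Continuous Leader Functions in Reverse Stackelberg Games: Existence Conditions and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Under constraints, an affine leader function often fails to induce the desired equilibrium of a reverse Stackelberg game. We ask when a continuous one succeeds. Consider a static game with a closed convex follower decision space, in which the follower's cost is continuous, and quasiconvex in his own decision. Unless the desired decision is already a local best response, an optimal continuous leader function exists if and only if there is one that depends only on the size of the follower's deviation. For a compact follower decision space, this amounts to the existence of a single path in the leader's decision space. For strictly convex quadratic costs on polytopes, deciding existence is PSPACE-complete, and it takes polynomial time if the leader's dimension is fixed.

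Just outside this class, no effective existence condition is possible. With quadratic costs, box constraints, two follower variables and an unbounded number of leader variables, existence is undecidable in each of three cases: the follower's Hessian has one negative eigenvalue; the game is strictly convex but has two stages; or there are two strictly convex follower types. The same holds for polynomial and for continuous piecewise-affine leader functions.

**Keywords:** Stackelberg games, Incentive strategies, Existence conditions, Undecidability

## 1 Introduction

In a reverse Stackelberg game, also called an incentive or inverse Stackelberg game [2, 3], the leader announces her decision as a function of the follower's decision. She chooses this function so that the follower, acting in his own interest, produces the outcome that she desires.

Existence conditions are known at two extremes. For affine leader functions, they were given by Zheng and Başar [4] for smooth convex costs, and extended to dynamic games [5] and multilevel games [6]. Groot, De Schutter, and Hellendoorn [1] treat nonsmooth and nonconvex costs, and show how constraints reduce the set of affine solutions. For arbitrary, possibly discontinuous, leader functions, Germeier's solution is to punish each deviation as hard as possible [8, 9].

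The piecewise-affine and polynomial functions that one turns to when affine functions fail lie between these extremes. Numerical methods for them are given in [7]. The conclusions of [1] call for existence conditions in this setting, and for results on dynamic games and incomplete information.

This article addresses these questions for continuous leader functions. Three results are obtained.

1. For a static game with a quasiconvex follower, under assumptions A.1–A.3 below, we give a necessary and sufficient existence condition (Theorem 3.1). Whatever the dimensions, the leader needs only one curve in her decision space, traversed as the deviation grows.
2. For strictly convex quadratic costs on polytopes, existence is PSPACE-complete, and decidable in polynomial time for a fixed number of leader variables (Theorem 4.1).
3. For quadratic costs on boxes, with the leader's dimension part of the input, existence becomes undecidable if one allows a single negative eigenvalue, a second stage, or a second follower type (Theorem 5.1). No algorithm can even distinguish an optimal leader cost of 0 from one of at least 1.

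To our knowledge, the closest complexity results are the strong NP-hardness in [1, Theorem 2.1], obtained by restricting the leader to constant functions, and the hardness results for finite games with several committing players in [10].

Two ideas are borrowed. First, a fixed-point argument shows that continuous decision rules cannot raise a convex opponent's cost above the max–min value [11, Chap. 8]. Theorem 3.1 uses a parametric form of that argument to obtain an exact condition. Second, reduction from the word problem is a classical source of undecidability in topology. It is used for distributed tasks in [12], and related results on continuous maps appear in [13, 14]. The new step is to realize it in games that are convex, or nearly so.

Section 2 defines the game. The existence conditions are derived in Sect. 3 and their complexity in Sect. 4. Section 5 contains the undecidability results, and Sect. 6 concludes. The main published results that we use are stated in the Appendix as (F1)–(F5).

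## 2 Preliminaries

### 2.1 Reverse Stackelberg Game

The leader and the follower have decisions $u_L\in\Omega_L\subseteq\mathbb R^{n_L}$ and $u_F\in\Omega_F\subseteq\mathbb R^{n_F}$, and costs $\mathcal J_L,\mathcal J_F:\Omega_L\times\Omega_F\to\mathbb R$. The leader announces $\gamma:\Omega_F\to\Omega_L$, after which the follower minimizes $\mathcal J_F(\gamma(u_F),u_F)$.

Let $(u_L^d,u_F^d)$ be the desired equilibrium, and put $J^d=\mathcal J_F(u_L^d,u_F^d)$. As in [1], the leader function $\gamma$ is called *optimal* if

$$\gamma(u_F^d)=u_L^d,\qquad \mathcal J_F(\gamma(u_F),u_F)>J^d\quad\text{for all }u_F\in\Omega_F\setminus\{u_F^d\}.\tag{1}$$

### 2.2 Notation

- We abbreviate $u=u_L$, $x=u_F$ and $J=\mathcal J_F$. The Euclidean norm is $|\cdot|$.
- Piecewise-affine functions are continuous and have finitely many pieces.
- In algorithmic statements all data are rational, and polytopes are given by linear inequalities.
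- The leader decisions that make compliance costlier than $J^d$ form the set
$$U=\{u\in\Omega_L: J(u,x^d)>J^d\}.$$
- The *threats* are the decisions that do so for every follower decision:
$$T=\{u\in\Omega_L: J(u,x)>J^d\text{ for all }x\in\Omega_F\}\subseteq U.$$
- A *threat path* is a continuous $p:[0,1]\to\Omega_L$ with $p(0)=u^d$, $p((0,1])\subseteq U$ and $p(1)\in T$.

### 2.3 Assumptions

The following are used only where stated.

- **[A.1]** $\Omega_F$ is closed and convex, and $J$ is continuous.
- **[A.2]** $J(u,\cdot)$ is quasiconvex for every $u\in\Omega_L$.
- **[A.3]** $x^d$ is not a local minimizer of $J(u^d,\cdot)$ on $\Omega_F$.

These assumptions require no differentiability and place no restriction on $\Omega_L$. If $J(u^d,\cdot)$ is strictly convex, A.3 only excludes the trivial case in which the constant function $u^d$ is optimal.

## 3 Existence Conditions

**Theorem 3.1.** *Under A.1–A.3, the following are equivalent.*

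*(a) An optimal continuous leader function exists.*

*(b) There is a continuous $q:[0,\infty)\to\Omega_L$ with $q(0)=u^d$ such that $J(q(t),x)>J^d$ for all $t>0$ and all $x\in\Omega_F$ with $|x-x^d|\le t$.*

*In that case $\gamma(x)=q(|x-x^d|)$ is optimal. If $\Omega_F$ is compact, (a) and (b) are also equivalent to:*

*(c) A threat path exists.*

*Proof.* Normalize $x^d=0$ and $J^d=0$. Put

$$X_t=\{x\in\Omega_F:|x|\le t\},\qquad m(t,u)=\min_{x\in X_t}J(u,x).$$

The compact convex sets $X_t$ vary continuously with $t$. Hence $m$ is continuous, and it is nonincreasing in $t$. The inequality in (b) says that $m(t,q(t))>0$ for $t>0$.

(b)⇒(a). The function $q(|x|)$ satisfies (1).

(a)⇒(b). Let $\gamma$ be optimal and continuous. Consider the best responses within $X_t$ to the *frozen* decision $\gamma(x)$:

$$R(t,x)=\arg\min_{x'\in X_t}J(\gamma(x),x').$$

This correspondence has a closed graph, and by A.2 its values are nonempty, compact and convex. Define

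$$\begin{aligned}
Z&=\{(t,x):t\ge0,\ x\in X_t\},\\
F&=\{(t,x)\in Z:x\in R(t,x)\},\\
O&=\{(t,x)\in Z:t>0,\ m(t,\gamma(x))>0\}.
\end{aligned}$$

The set $F$ is closed, and $O$ is open in $Z$. If $(t,x)\in F$ and $t>0$, then $x\ne0$ by A.3. Therefore $m(t,\gamma(x))=J(\gamma(x),x)>0$ by (1). Thus $F\setminus\{(0,0)\}\subseteq O$.

For each $n\in\mathbb N$, apply (F1) on $[0,n]\times X_n$. It gives a connected subset of $F$ containing $(0,0)$ and a point with $t=n$. The closure of the union of these sets is a closed, connected, unbounded subset of $F$. By Lemma 6.1 there is a continuous curve $(t(\tau),x(\tau))$, $0\le\tau<1$, that starts at $(0,0)$, lies in $O$ for $\tau>0$, and has $t(\tau)\to\infty$ as $\tau\to1$.

The function $t(\tau)$ need not be monotone, so put

$$\sigma(\tau)=\tau\min_{\tau\le\tau'<1}t(\tau').$$

This is a homeomorphism $[0,1)\to[0,\infty)$ with $\sigma(\tau)\le t(\tau)$. Define $q(\sigma(\tau))=\gamma(x(\tau))$. Then $q(0)=u^d$, and for $\tau>0$,

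$$m\big(\sigma(\tau),q(\sigma(\tau))\big)\ge m\big(t(\tau),\gamma(x(\tau))\big)>0.$$

(b)⇒(c). Choose $t_1>0$ with $X_{t_1}=\Omega_F$, and take $p(\tau)=q(\tau t_1)$.

(c)⇒(b). For $0<\tau\le1$, let $\rho(\tau)$ be the supremum of the $r\in[0,1]$ such that $m(r,p(\tau'))>0$ for all $\tau'\in[\tau,1]$. The function $\rho$ is nondecreasing, and it is positive by compactness. Hence $\sigma(\tau)=\frac12\int_0^\tau\rho$ is continuous, strictly increasing, and smaller than $\rho(\tau)$. Put $q(\sigma(\tau))=p(\tau)$, and $q(t)=p(1)$ for $t\ge\sigma(1)$. □

**Remark 3.1.** If $\Omega_L$ is convex and $J$ is concave in $u$, as when tolls enter linearly, the segment from $u^d$ to any threat is a threat path. Condition (c) then reduces to $T\ne\emptyset$.

**Remark 3.2.** Assumption A.3 cannot be dropped. For $J=ux$ on $[-1,1]^2$ with desired point $(0,0)$, the function $\gamma(x)=x$ is optimal, but no function of $|x|$ is.

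Under a mild regularity condition, Theorem 3.1 also settles existence for polynomial and piecewise-affine leader functions.

**Proposition 3.1.** *Let $\Omega_L,\Omega_F$ be compact and convex. Let $J$ be continuous, and twice continuously differentiable near $(u^d,x^d)$. Suppose that $u^d\in\operatorname{int}\Omega_L$ and $\nabla_uJ(u^d,x^d)\ne0$. If an optimal continuous leader function exists, then so do an optimal polynomial one and an optimal piecewise-affine one.*

*Proof.* Move the desired point to the origin and let $J^d=0$. Put $\alpha=\nabla_uJ(0,0)$, $\beta=\nabla_xJ(0,0)$ and $v=\alpha/|\alpha|^2$.

Let $\pi$ be any continuous function that satisfies (1) near $0$. We claim that some optimal continuous $\gamma_1$ equals $\pi$ near $0$ and takes its values in $\operatorname{int}\Omega_L$.

Near the origin, $(J,u^\perp,x)$ is a coordinate system, where $u^\perp$ is the part of $u$ orthogonal to $\alpha$. In these coordinates $\{J>0\}$ is a half-space. So on a small ball around $0$ we may interpolate, with a cutoff function, between $\pi$ and the given optimal function. Multiply the result by $1-\varepsilon\chi$, where the continuous $\chi:\Omega_F\to[0,1]$ vanishes near $0$ and equals 1 outside a ball on which the values are already interior. For small $\varepsilon>0$, compactness shows that (1) is preserved. This proves the claim.

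Let $B=-v\beta^{\mathsf T}$. By Taylor's formula there is a constant $c$ such that

$$J(Bx+|x|^2\xi,\,x)\ge(\alpha^{\mathsf T}\xi-c)|x|^2\quad\text{for small }x\text{ with }|x||\xi|\le1.\tag{2}$$

Apply the claim to $\pi(x)=Bx+(c+2)|x|^2v$. Then $\xi(x)=(\gamma_1(x)-Bx)/|x|^2$ extends continuously to $\Omega_F$ and equals $(c+2)v$ near $0$. If a polynomial $\tilde\xi$ is uniformly close enough to $\xi$, then $Bx+|x|^2\tilde\xi(x)$ is feasible and optimal. This follows from (2) on a fixed neighborhood of $0$, and from compactness elsewhere.

For the piecewise-affine case, take $\pi(x)=(\|\beta\|_1+1)\|x\|_\infty v$. Approximate $\gamma_1-\pi$ uniformly by piecewise-affine functions that vanish on a fixed neighborhood of $0$, and add $\pi$. □

**Example 3.1.** Let $J=(x-u)^2+u^2$, $\Omega_L=[-2,1]$, $\Omega_F=[-2,2]$, and $(u^d,x^d)=(\theta,0)$ with $0<\theta<1$. An optimal affine function must have slope $1/2$, and is then infeasible at $x=2$. The discontinuous function that answers every deviation with $u=-2$ is optimal for all $\theta$.

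Here $U=\{|u|>\theta\}$ and $T=\{|u|>\sqrt2\,\theta\}$. A threat path is confined to $[\theta,1]$. Hence an optimal continuous, polynomial or piecewise-affine leader function exists exactly when $\theta<1/\sqrt2$.

## 4 Computation and Complexity

### 4.1 Under Convexity Assumptions

On a polytope, condition (c) becomes a finite search.

**Proposition 4.1.** *Let $\Omega_L$ be a polytope, let $\Omega_F$ be compact and convex, and let $J$ be differentiable and strictly convex on $\mathbb R^{n_L+n_F}$. Assume A.3. An optimal continuous leader function exists if and only if there is a walk $v_0,\dots,v_k$, $k\ge0$, along edges of $\Omega_L$ that lies entirely in $U$ and satisfies*

$$\nabla_uJ(u^d,x^d)^{\mathsf T}(v_0-u^d)\ge0,\qquad v_k\in T.\tag{3}$$

*Proof.* Write $\phi(u)=J(u,x^d)-J^d$.

(⇐) Since $v_0\in U$, we have $v_0\neq u^d$. By (3) and strict convexity, $(u^d,v_0]\subseteq U$. This segment followed by the walk is a threat path.

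(⇒) Let $p$ be a threat path. The function $u\mapsto\min_{x\in\Omega_F}J(u,x)$ is convex. Take a subgradient at $p(1)$, and a vertex that maximizes the corresponding linear form. The segment from $p(1)$ to this vertex lies in $T$, so we may assume that $p(1)$ is a vertex.

Consider the graph formed by the vertices and edges of $\Omega_L$ that are contained in $U$. For $u\in U$, the cap

$$C_u=\{u'\in\Omega_L:\phi(u)+\nabla\phi(u)^{\mathsf T}(u'-u)>0\}$$

contains $u$ and lies in $U$. Its vertices of $\Omega_L$ are connected by edges within the cap, because each has a monotone edge path to the face on which $\nabla\phi(u)^{\mathsf T}u'$ is maximal. They therefore determine one component $\mathcal C(u)$ of the graph. A vertex in $C_u$ remains in the cap when $u$ is perturbed, so $\mathcal C(u)$ is locally constant.

Thus $\mathcal C(p(\tau))$ is the component of $p(1)$ for every $\tau>0$. It contains a vertex $v$ with $\nabla\phi(p(\tau))^{\mathsf T}(v-p(\tau))\ge0$. Some vertex $v_0$ occurs in this way along a sequence $\tau\to0$, and it satisfies (3). □

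Theorem 3.1 also allows the leader to optimize over the desired point.

**Corollary 4.1.** *Let $\Omega_L,\Omega_F$ be polytopes, and let $J$ be a polynomial that is strictly convex in $x$. The points that admit an optimal continuous leader function form a semialgebraic set, which can be computed. In particular, the infimum of a polynomial $\mathcal J_L$ over this set is computable.*

*Proof.* Points that violate A.3 belong to the set, and they are described by a first-order formula. For the others, (c) applies. By (F3), a threat path exists if and only if some component of $U$ meets $T$ and has $u^d$ in its closure. This is decidable at each algebraic point.

Condition (c) depends only on the homeomorphism type of $(\Omega_L,U,T,\{u^d\})$. By (F3), this type is constant on the parts of a computable semialgebraic partition of the desired points. It suffices to test one point in each part. □

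### 4.2 Complexity of the Quadratic Case

Our lower bounds first encode a problem in quadratics that are indefinite in the leader's variables. The following construction then restores convexity while keeping box constraints. It uses the incremental variables of separable programming [15].

Let $\Omega_F=[0,1]^{n_F}$ with $n_F\le2$. Let $G_1,\dots,G_r$ be quadratic polynomials in $(y,x)\in[0,1]^m\times\Omega_F$, with $G_i(y^0,0)=0$ for some $y^0\in\{0,1\}^m$. Let $L\ge1$ bound the sum of the absolute coefficients of each $G_i$. Put $M=17L^2$ and $N=\lceil\sqrt{2Mm}\,\rceil$. For $\omega\in[0,1]^{m\times N}$ define

$$y_k(\omega)=\frac1N\sum_{j=1}^N\omega_{kj},\qquad D(\omega)=\sum_{k=1}^m\Big(\sum_{j=1}^N\frac{2j-1}{N^2}\,\omega_{kj}-y_k(\omega)^2\Big).$$

The map $S(y)_{kj}=\min\{1,\max\{0,Ny_k-j+1\}\}$ fills the increments in order, and $y(S(y))=y$.

The leader's decision is $u=(\omega,\tau)\in\Omega_L=[0,1]^{m\times N}\times[-L,1]^r$. The desired point is $u^d=(S(y^0),0)$, $x^d=0$. The follower costs are

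$$J_i(u,x)=G_i(y(\omega),x)-MD(\omega)+\tau_i+\tfrac1{32}|x|^2+\varepsilon|u-u^d|^2,\tag{4}$$

where $\varepsilon>0$ is chosen so that the last term is at most $1/2$ on $\Omega_L$.

**Lemma 4.1.** *Let $Q_i(x)$ be the sum of the terms of $G_i$ that have degree two in $x$.*

1. *$J_i-Q_i$ is strictly convex in $(u,x)$.*
2. *$J_i(u^d,0)=0$, and $J_i(u,x)\le G_i(y(\omega),x)+2$ on $\Omega_L\times\Omega_F$.*
3. *Suppose that a continuous $\psi:\Omega_F\to[0,1]^m$ satisfies $\psi(0)=y^0$ and $G_i(\psi(x),x)\ge-1/8$ for all $i$ and $x$. Then there are a polynomial and a piecewise-affine leader function, each optimal for all $J_i$. If $\psi_k$ depends only on $x_1$, then so do their components $\omega_{k1},\dots,\omega_{kN}$.*

*Proof.* 1. The quadratic part of $G_i-Q_i$ is at least

$$-L|y|^2-L|x||y|\ge-M|y|^2-|x|^2/64.$$

The quadratic part of $-MD$ is $M|y|^2$. So that of $J_i-Q_i$ is at least $|x|^2/64+\varepsilon|u|^2$.

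2. The weights $(2j-1)/N^2$ increase with $j$. For given $y_k$, the weighted sum in $D$ is therefore smallest at $\omega=S(y)$. There it equals the linear interpolant of $y_k^2$ with nodes $j/N$. Hence

$$D\ge0,\qquad D(S(y^0))=0,\qquad MD(S(y))\le \frac{Mm}{4N^2}\le\frac18.$$

The first two relations give the claim.

3. Approximate $S\circ\psi$ by a function $\omega(x)$ that is either a Bernstein polynomial or a piecewise-affine interpolant on a regular grid. Both take values in the cube, are exact at the corner $x=0$, and preserve dependence on $x_1$ alone. For a close enough approximation,

$$h_i(x)=G_i(y(\omega(x)),x)-MD(\omega(x))$$

satisfies $h_i(0)=0$ and $-1/2\le h_i\le L$.

In the polynomial case put $\tau_i=-h_i$. In the piecewise-affine case put $\tau_i=\min\{1,c\|x\|_1\}$, with $c$ a Lipschitz constant of $h_i$. In both cases $\tau_i(0)=0$ and $h_i+\tau_i\ge0$. So $J_i\ge|x|^2/32$ along the leader function. □

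**Theorem 4.1.** *For static games with a strictly convex quadratic $\mathcal J_F$ and polytopes $\Omega_L,\Omega_F$, deciding whether an optimal continuous leader function exists is PSPACE-complete. It is PSPACE-hard already for $\Omega_F=[0,1]$ and $\Omega_L$ a box. For fixed $n_L$, it is solvable in polynomial time.*

*Proof.* Convex quadratic programs are solvable in polynomial time [16]. So we can test A.3, and answer yes if it fails. We can likewise test whether an edge lies in $U$ and whether a vertex lies in $T$. The walk of Proposition 4.1 can be guessed one vertex at a time, so the problem is in PSPACE by Savitch's theorem [17]. For fixed $n_L$ there are only polynomially many vertices.

For hardness we reduce from (F4). Take a 3-CNF formula in $n$ variables, with no tautological clauses, and two solutions $\xi^0,\xi^1$. Let $y$ consist of $\xi\in[0,1]^n$ and a weight $v_{C\ell}\in[0,1]$ for each literal $\ell$ of each clause $C$. The value $\ell(\xi)$ of a literal is $\xi_j$ or $1-\xi_j$. Put

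$$P(y)=\sum_C\Big[\Big(1-\sum_{\ell\in C}v_{C\ell}\Big)^2+\sum_{\ell\in C}v_{C\ell}\big(1-\ell(\xi)\big)\Big],\qquad G=-8P(y)-8x\|\xi-\xi^1\|_1.$$

On the cube, $\|\xi-\xi^1\|_1$ is affine, so $G$ is quadratic. Let $y^0$ consist of $\xi^0$ and of weights that put mass 1 on one true literal of each clause. Construction (4) with $r=1$ gives, in polynomial time, a game that is strictly convex by Lemma 4.1(1).

Suppose that $\xi^0$ and $\xi^1$ are connected by single flips through solutions. For each flip, every clause has a literal that is true both before and after it. Move the weights linearly to these literals, and then perform the flip continuously. This gives a path in $\{P=0\}$ from $y^0$ to a point with $\xi=\xi^1$. Let $\psi$ traverse it on $[0,1/(64n)]$ and be constant afterwards. Then $G\ge-1/8$ along $\psi$, and Lemma 4.1(3) gives an optimal leader function.

Conversely, by Lemma 4.1(2), an optimal continuous leader function gives a path $y(x)$ with $y(0)=y^0$ and $G\ge-2$. Thus $P\le1/4$ throughout, and $\|\xi(1)-\xi^1\|_1\le1/4$. A clause with total weight $V$ and no literal of value above $1/2$ would contribute at least $(1-V)^2+V/2\ge7/16$ to $P$. So every cube vertex nearest to $\xi(x)$ is a solution.

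These nearest vertices form a subcube, which can only shrink when $x$ is perturbed. Their component in the solution graph is therefore locally constant in $x$. It contains both $\xi^0$ and $\xi^1$. □

## 5 Nonconvex, Dynamic, and Incomplete-Information Games

We now leave the setting of Theorem 4.1 in three ways. In each class below, $\Omega_F=[0,1]^2$ with $x=(s,z)$, the set $\Omega_L$ is a box whose dimension is part of the input, and all costs are quadratic. The leader's cost $\mathcal J_L$ is a positive multiple of the squared distance to the desired point.

- **(N) Nonconvex.** The game is static. The Hessian of $\mathcal J_F$ has one negative eigenvalue, and all others are positive.
- **(D) Dynamic.** $\mathcal J_F$ is strictly convex, and there are two stages. The follower chooses $s$ and then $z$, and the leader responds after each choice, with perfect recall. The admissible leader functions are thus of the form $\gamma(s,z)=(\gamma_1(s),\gamma_2(s,z))$.
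- **(I) Incomplete information.** The game is static, and the follower has one of two strictly convex costs. A leader function is optimal if it satisfies (1) for both, with the same desired point.

**Theorem 5.1.** *In each of the classes (N), (D) and (I), no algorithm distinguishes between the following two cases.*

*(Yes) There are an optimal polynomial and an optimal piecewise-affine leader function. They achieve $\mathcal J_L=0$.*

*(No) Under every admissible continuous leader function, all best responses of the follower give $\mathcal J_L>1$. In class (I), this holds for at least one of the two types.*

*In particular, the existence of an optimal leader function is undecidable for every family of continuous functions that contains all polynomial or all piecewise-affine functions.*

### 5.1 A Topological Construction

Fix a finitely presented group $\Pi$ with unsolvable word problem (F5). Given a word $w$, let $W$ be a triangulated mapping cylinder of the loop $w$ in the presentation complex of $\Pi$. Then $W$ is a finite simplicial complex, computable from $w$. It contains an embedded circle that is contractible in $W$ exactly when $w=1$.

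Split this circle at two vertices $A,B$ into arcs $e$ and $f$, both running from $A$ to $B$. Then

$$w=1\iff e\text{ and }f\text{ are homotopic in }W\text{ with fixed endpoints.}\tag{5}$$

Attach a new edge $g$ from $B$ to a new vertex $C$. Let $K$ be the set of all $(a,b,\kappa)\in[0,1]\times[-1,1]\times(W\cup g)$ such that

$$\begin{aligned}
a<1/3&\Rightarrow\kappa\in f\cup g,&\qquad a>2/3&\Rightarrow\kappa=C,\\
b<1&\Rightarrow\kappa\in e\cup g,& b>-1&\Rightarrow\kappa\in W\cup\{C\}.
\end{aligned}\tag{6}$$

**Lemma 5.1.**

1. *If $w=1$, then for every $\delta\in(0,1)$ there is a continuous $\psi=(a,b,\kappa):[0,1]^2\to K$ with $\psi(0,0)=(0,0,A)$, $a(s,z)=s$, and $(2z-1)\,b(s,z)\ge-\delta$.*
2. *Suppose that a continuous map from a rectangle to $K$ has $a<1/3$ on the left side, $a>2/3$ on the right side, $b<1$ on the bottom, $b>-1$ on the top, and $\kappa=A$ at the lower left corner. Then $w=1$.*

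*Proof.* 1. We define a continuous family of paths $c_s=(b,\kappa)$, $s\in[0,1]$, each with parameter interval $[0,5]$. For $s\le1/3$, the path has the following five legs.

| Leg | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $b$ | $0\to1$ | $1$ | $1\to-1$ | $-1$ | $-1\to0$ |
| $\kappa$ | $A$ | along $f$ | $B$ | along $g$ | $C$ |

It is then deformed in three steps.

- For $s\in[1/3,4/9]$, deform $f$ into $e$ within $W$ on leg 2, using (5).
- For $s\in[4/9,5/9]$, lower $b$ linearly to $-1$ on legs 1–3. This is allowed because $\kappa\in e$ there.
- For $s\in[5/9,2/3]$, compose $\kappa$ with a contraction of the arc $e\cup g$ onto $C$ that fixes $C$. This is allowed because $b=-1$ on legs 1–4.

For $s\ge2/3$ the path is unchanged. Every point of $(s,c_s)$ satisfies (6). Moreover, $b\le0$ at the start of each path, and $b=0$ at its end.

Let $\zeta(z)$ equal 0 for $z\le1/2$, equal 5 for $z\ge(1+\delta)/2$, and be affine in between. Then $\psi(s,z)=(s,c_s(\zeta(z)))$ has the required properties.

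2. By (6), $\kappa=C$ on the right side. On the top, $\kappa$ stays in $W\cup\{C\}$, in which $C$ is isolated. So $\kappa=C$ there too.

The left side is then a path from $A$ to $C$ in the arc $f\cup g$, and the bottom is such a path in the arc $e\cup g$. The rectangle provides a homotopy between them with fixed endpoints. Collapsing $g$ to $B$ shows that $e$ and $f$ are homotopic in $W$, and (5) gives $w=1$. □

### 5.2 Proof of Theorem 5.1

**Step 1: a quadratic equation for $K$.** Subdivide $[0,1]$ at $1/3$ and $2/3$, and $[-1,1]$ at $0$. Then $K$ is a subcomplex of the product cell complex. Pass to its barycentric subdivision, in which any set of pairwise adjacent vertices spans a simplex.

Let this subdivision have $m$ vertices, and identify $K$ with a subset of $[0,1]^m$ by barycentric coordinates $y$. Then $a$ and $b$ extend to linear functions $a(y),b(y)$ with rational coefficients in $[-1,1]$. The point $(0,0,A)$ becomes a unit vector $y^0$. On the cube, $K$ is the zero set of the nonnegative quadratic

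$$P(y)=\Big(1-\sum_jy_j\Big)^2+\sum_{j<k\text{ nonadjacent}}y_jy_k,$$

which is of the type introduced by Motzkin and Straus [18].

Put $\eta=1/(100m)$. For $y$ in the cube with $P(y)\le\eta^2$, define $y'_j=\max\{y_j-\eta,0\}$ and $\varrho(y)=y'/\sum_jy'_j$. The support of $y'$ consists of pairwise adjacent vertices. Also $\|y-y'\|_1\le m\eta$ and $|1-\sum_j y'_j|\le(m+1)\eta$. Hence $\varrho$ is continuous, and

$$\varrho(y)\in K,\qquad\|\varrho(y)-y\|_1\le0.03,\qquad\varrho(y)=y^0\ \text{ if }\|y-y^0\|_\infty\le\eta.\tag{7}$$

**Step 2: the games.** Let $G_0=8(2z-1)\,b(y)-(8m+3)\eta^{-2}P(y)$, and define

$$\begin{aligned}
\text{(N)}\quad&G_1=G_0-1200\,(s-a(y))^2,\\
\text{(D)}\quad&G_1=G_0-1200\,(t-a(y))^2-1200\,s(1-t),\\
\text{(I)}\quad&G_{1,2}=G_0\pm1200\,(s-a(y)).
\end{aligned}$$

In case (D), $t\in[0,1]$ is one more auxiliary coordinate, with desired value 0. Each $G_i$ vanishes at $y=y^0$, $t=0$, $x=0$.

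Apply construction (4). In case (D), the increments of $t$ form the leader's first-stage decision, and all her other variables belong to the second stage.

By Lemma 4.1(1), the costs in (D) and (I) are strictly convex. In (N), $J_1+1200s^2$ is strictly convex and $\partial_s^2J_1<0$. So the Hessian has one negative eigenvalue, and the others are positive.

Finally, put $\mathcal J_L=\nu(|u-u^d|^2+|x|^2)$. Choose $\nu$ so large that $\mathcal J_L\le1$ implies both that $(u,x)$ is within distance $\eta$ of the desired point and that all $J_i(u,x)\ge-1$. All these data are computable from $w$.

**Step 3: if $w=1$, case (Yes) holds.** Take $\psi$ from Lemma 5.1(1). In cases (N) and (I), we have $G_i\ge-8\delta$ along $y=\psi(s,z)$. In case (D), use

$$t=\min\{1,s/\delta\},\qquad y=\psi(t,z).$$

Then $a(y)=t$ and $s(1-t)\le\delta$, so $G_1\ge-1208\,\delta$. For small $\delta$, Lemma 4.1(3) gives the required leader functions. They are admissible in case (D) because $t$ depends only on $s$.

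**Step 4: if case (No) fails, then $w=1$.** Suppose that, under some admissible continuous leader function, each follower type has a best response with $\mathcal J_L\le1$. Since these are best responses, each $J_i\ge-1$ along the whole leader function. By Lemma 4.1(2), the induced continuous functions $y(s,z)$ and, in case (D), $t(s)$ satisfy $\min_iG_i\ge-3$ on $[0,1]^2$.

In each case $\min_iG_i\le G_0$, so $G_0\ge-3$. Since $|b(y)|\le m$, this gives

$$P(y)\le\eta^2,\qquad(2z-1)\,b(y)\ge-3/8.\tag{8}$$

In particular, $|b(y)|\le\sum_j y_j\le1+\eta$, so $G_0<9$ and $G_0-\min_iG_i<12$. Therefore

$$\begin{aligned}
&|s-a(y)|<0.1&&\text{in cases (N) and (I)},\\
&|t-a(y)|<0.1,\quad s(1-t)<0.01&&\text{in case (D)}.
\end{aligned}\tag{9}$$

Let $(\bar s,\bar z)$ be one of the best responses above. Then $\bar s,\bar z\le\eta$ and $\|y(\bar s,\bar z)-y^0\|_\infty\le\eta$. In case (D), also $t(\bar s)\le\eta$. Consider the map $\varrho\circ y$ from $[\bar s,1]\times[\bar z,1]$ to $K$. By (7)–(9), it has the following properties.

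- On the left side, $a<0.14$. In case (D), this uses that $t$ does not depend on $z$.
- On the right side, $a>0.86$.
- On the bottom $b<1/2$, and on the top $b>-1/2$.
- At the lower left corner its value is $(0,0,A)$.

Lemma 5.1(2) gives $w=1$.

Thus $w=1$ leads to case (Yes), and $w\ne1$ leads to case (No). An algorithm that separates the two cases would solve the word problem of $\Pi$. □

### 5.3 Consequences and Sharpness

**Corollary 5.1.** *In each of the classes (N), (D) and (I), no computable function of the data bounds the least degree of an optimal polynomial leader function, among the games that have one.*

*Proof.* For a given degree, existence is a first-order sentence over the reals, so it is decidable by (F3). A computable bound would contradict Theorem 5.1. □

**Remark 5.1.** For the same games, the existence of an optimal affine leader function is a first-order sentence. So is the existence of an optimal leader function without any continuity requirement. Both extremes are therefore decidable, although the families between them in Theorem 5.1 are not.

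The number of follower variables in (N) and (I) cannot be reduced.

**Proposition 5.1.** *For static games on polytopes with $n_F=1$ and finitely many follower types with polynomial costs, the existence of an optimal continuous leader function is decidable.*

*Proof.* Let $V\subseteq\Omega_L\times\Omega_F$ be the set on which every cost exceeds its value at the desired point. By (F3), we can cut $\Omega_F$ at points $x_0<\dots<x_k$, including its endpoints and $x^d$, so that $V$ is a product over each interval $(x_{j-1},x_j)$.

An optimal continuous leader function selects a component $V_j$ of $V$ over each interval. It also selects points $(u_j,x_j)$ in the closures of the adjacent selected components. These points lie in $V$, except that $u_j=u^d$ when $x_j=x^d$.

Conversely, suppose that such components and points are given. Curve selection provides semialgebraic curves in $V_j$ that tend to $(u_{j-1},x_{j-1})$ and $(u_j,x_j)$. Near its limit each curve is a graph over $x$, because its $x$-coordinate is eventually strictly monotone. Since $V_j$ is a product with a path-connected fiber, the two graphs can be joined. This gives an optimal continuous leader function.

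There are finitely many choices of components, and for each the existence of the points $u_j$ is a first-order sentence. □

## 6 Conclusions

For a static game satisfying A.1–A.3, the design of a continuous leader function reduces to the design of one curve. The leader gains nothing from responding to the direction of a deviation. For strictly convex quadratic costs on polytopes, this leads to a search along edges, and to the exact complexity of the existence problem.

A complete algorithmic method cannot be extended to all nonconvex, dynamic, or incomplete-information games, even with quadratic costs and box constraints. Such a method must restrict the games further, bound the complexity of the leader function, or accept discontinuities. Our reductions use an unbounded number of leader variables, and we make no undecidability claim for a fixed number.

## Appendix

The following published results are used.

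**(F1)** (Browder [19], Mas-Colell [20].) Let $X\subset\mathbb R^n$ be nonempty, compact and convex. Let $R:[0,1]\times X\rightrightarrows X$ have a closed graph and nonempty convex values. Then $\{(t,x):x\in R(t,x)\}$ has a connected subset that meets both $\{0\}\times X$ and $\{1\}\times X$.

**(F2)** [21, Chaps. 5 and 8]. A compact connected metric space that is locally connected at all but finitely many points is locally connected everywhere. It is then arcwise connected.

**(F3)** [22]. The first-order theory of the reals has effective quantifier elimination. A semialgebraic set has finitely many components, which are computable and path-connected. Each point of its closure is the limit of a semialgebraic curve in the set (curve selection). Given a semialgebraic family of sets with finitely many semialgebraic subfamilies, the parameter space has a finite semialgebraic partition such that, over each part, the family and its subfamilies are jointly homeomorphic to a product, preserving fibers (Hardt's theorem). The partition and the homeomorphisms are semialgebraic over the real algebraic numbers, so they can be found by enumeration and quantifier elimination.

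**(F4)** [23]. It is PSPACE-complete to decide whether two solutions of a 3-CNF formula can be connected through solutions by flipping one variable at a time.

**(F5)** (Novikov, Boone; see [24, Chap. 12].) There is a finitely presented group with unsolvable word problem.

**Lemma 6.1.** *Let $Z\subseteq\{(t,x):|x|\le t\}$ be closed and convex. Let $E\subseteq Z$ be closed, connected and unbounded, with $(0,0)\in E$. Let $O$ be open in $Z$ and contain $E\setminus\{(0,0)\}$. Then there is a continuous curve $[0,1)\to Z$ that starts at $(0,0)$, lies in $O$ afterwards, and along which $t\to\infty$.*

*Proof.* For each $k\in\mathbb Z$, the set $E\cap\{2^k\le t\le2^{k+1}\}$ is compact. Cover it by finitely many compact convex sets that meet $E$ and lie in $O\cap\{2^{k-1}\le t\le2^{k+2}\}$. Intersections of $Z$ with small closed balls will do.

In the one-point compactification of $Z$, take the union of all these sets with $(0,0)$ and $\infty$. This union is compact and connected. Near any other point it is a finite union of compact convex sets, so it is locally connected there. By (F2) it contains an arc from $(0,0)$ to $\infty$. Removing the endpoint $\infty$ gives the curve. □
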